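\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\cite}{\citet}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\nm}[1]{[\![#1]\!]}

\begin{document}

\title[Exact error of the bootstrap for dual divergence estimates]{Exact error and efficiency of the general bootstrap for dual $\phi$-divergence estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exchangeably weighted bootstrap of a dual $\phi$-divergence estimate is known to be consistent. For smooth models, its error is determined here up to a remainder $O_P(1/n)$, uniformly over convex sets, the weights being subject to moment conditions only. When the escort parameter is the maximum likelihood estimate, the bootstrap is shown to attain the local asymptotic minimax bound if and only if the weights satisfy an explicit moment relation and a curvature of the model, indexed by $\phi'''(1)$, vanishes. In exponential families this selects the Hellinger divergence and excludes the likelihood. In the normal and logistic location models, the right divergence reduces the error from the order $n^{-1/2}$ to $O_P(1/n)$, without studentization.
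\end{abstract}
\maketitle

\section{Introduction}

\noindent The dual representation of $\phi$-divergences yields a family of estimators which contains the maximum likelihood estimator [MLE] and needs no smoothing of the data [see \cite{Keziou2003}, \cite{LieseVajda2006} and \cite{BK2009}]. These estimators depend on the divergence and on an auxiliary point of the parameter space, the escort. Their robustness is examined in \cite{Toma2011} and \cite{AlMohamad2015}. \cite{BC2011} proposed to estimate the law $H_n$ of the normalized estimator by a bootstrap law $H_n^*$, obtained by giving exchangeable random weights to the observations. Their main theorem states that the Kolmogorov distance between $H_n^*$ and $H_n$ tends to zero in probability. It gives no rate, and so cannot distinguish between two divergences or two systems of weights. The choice of both is left open in their paper.

The first-order theory of exchangeable weights, which rests on \cite{PW1993}, is now extensive [see \cite{CB2005}, \cite{CH2010}, \cite{Cheng2015} and \cite{LinHan2026}]. As for the second order, expansions for Efron's bootstrap of smooth statistics are classical, cf.\ \cite{Hall1992}. Independent or normalized independent weights are treated by \cite{Weng1989} and \cite{HMN1991} for means, and by \cite{DasLahiri2019}, with remainder $o_P(n^{-1/2})$, for regression $M$-estimators. The monograph of \cite{BB1995} deals with differentiable functionals. \cite{HallMammen1994} computed cumulants for general exchangeable schemes and found the conditions on the weights under which second-order properties are captured. The role of the skewness of the weights is known from these works. \cite{Beran1982} proved that Efron's bootstrap is an asymptotically minimax estimator of a sampling distribution in the nonparametric model. Inside a parametric model, however, nonparametric bootstrap and sandwich variances are noisier than model-based ones, see \cite{Hjort1992} and \cite{KC2001}. A different link between weights and divergences, through large deviations, is studied by \cite{Broniatowski2020}.

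We obtain the following results. First, $H_n^*-H_n$ is expanded with a remainder $O_P(1/n)$, uniformly over the convex subsets of $\R^d$, for a fixed or an estimated escort. No independence and no smoothness is asked of the weights. This gives the rate $n^{-1/2}$ in the theorem of \cite{BC2011}, together with the limit law of the normalized error. Second, when the escort is the MLE, the error splits into a part that no procedure can avoid, a deterministic part due to the weights, and an independent Gaussian part due to the divergence. The last one is governed by the embedding curvature of order $2\gamma$ of \cite{Amari1985}, where $\gamma=2+\phi'''(1)/\phi''(1)$. We deduce a necessary and sufficient condition for the weighted bootstrap to be efficient, in which case it is within $O_P(1/n)$ of the parametric bootstrap. Thus, in many standard models, the known inefficiency of resampling the likelihood is removed by changing the divergence, while the point estimate stays the same. To our knowledge, neither the expansion in this generality nor the efficiency criterion has appeared before. The price is stronger regularity than consistency requires: one more derivative, sixth moments, and Cram\'er's condition on the model, which excludes lattice data.

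Section \ref{sec:dual} fixes the notation. The results are stated in Section \ref{sec:main} and applied to usual models in Section \ref{sec:ex}. The proofs are collected in the Appendix.

\section{Dual divergence based estimates}\label{sec:dual}

\noindent Consider an identifiable model $\{P_\alpha:\alpha\in\Theta\}$, with $\Theta\subset\R^d$ compact. Its densities $p_\alpha$ with respect to a $\sigma$-finite measure $\mathrm{d}x$ are positive and continuous in $\alpha$. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $P=P_{\theta_0}$, their empirical measure is $\Pn$, and $\Gn=\sqrt n(\Pn-P)$. Let $\phi\in\mathcal C^3(0,\infty)$ satisfy $\phi''>0$, and normalize it by $\phi(1)=\phi'(1)=0$, $\phi''(1)=1$. We call
\[
\gamma:=2+\phi'''(1)
\]
the \emph{index} of $\phi$. The power divergence given by $\phi''(r)=r^{\gamma-2}$ has index $\gamma$. The values $\gamma=0,\frac12,1,2$ correspond to the likelihood and to the Hellinger, Kullback--Leibler and $\chi^2$ divergences. With $r=p_\vartheta/p_\alpha$, the dual criterion is
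\[
h(\vartheta,\alpha,x):=\int\phi'(r)\,\mathrm{d}P_\vartheta-\bigl[r(x)\phi'(r(x))-\phi(r(x))\bigr].
\]
By strict convexity, $Ph(\vartheta,\alpha)<Ph(\vartheta,\theta_0)$ for $\alpha\ne\theta_0$ whenever the right side is finite, see \cite{BK2009}. Given an escort $\widetilde\theta$ and weights $W_{n1},\dots,W_{nn}$, put $\Pn^*=n^{-1}\sum_iW_{ni}\delta_{X_i}$ and take measurable maximizers
\[
\widehat\alpha\in\arg\max_{\alpha\in\Theta}\Pn h(\widetilde\theta,\alpha),\qquad
\widehat\alpha^*\in\arg\max_{\alpha\in\Theta}\Pn^* h(\widetilde\theta,\alpha).
\]
The escort is not recomputed in the bootstrap. We treat the two choices that \cite{BC2011} use in their theorem and in their simulations, respectively.
\begin{enumerate}
\item[(I)] $\widetilde\theta=\theta$ is a fixed point of $\Theta$.
\item[(II)] $\widetilde\theta$ is the MLE $\widehat\theta$. In this case we put $\theta:=\theta_0$.
\end{enumerate}
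Write $s_\alpha=\partial_\alpha\log p_\alpha$ and $J(\alpha)=P_\alpha s_\alpha s_\alpha^\top$. The values at $\theta_0$ of $s_\alpha$, $\partial_\alpha s_\alpha$ and $J(\alpha)$ are denoted by $s$, $\dot s$ and $J$. Under the conditions of the next section we may differentiate under the integral sign, which gives
\begin{equation}\label{psi}
\psi(\vartheta,\alpha):=\partial_\alpha h(\vartheta,\alpha)=f(\vartheta,\alpha)-P_\alpha f(\vartheta,\alpha),\qquad
f(\vartheta,\alpha):=r^2\phi''(r)s_\alpha .
\end{equation}
We let $\psi_0=\psi(\theta,\theta_0)$ and write $\psi_1,\psi_2,\psi_{12},\dots$ for the derivatives of $\psi$ at $(\theta,\theta_0)$, the subscript $1$ referring to $\vartheta$ and $2$ to $\alpha$.

\section{Asymptotic properties}\label{sec:main}

\noindent The weights are independent of the data and satisfy the following conditions, for some $c>0$ and $\kappa\in\R$.
\begin{enumerate}
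\item[W.1] $(W_{n1},\dots,W_{nn})$ is exchangeable.
\item[W.2] $W_{ni}\ge0$ and $\sum_iW_{ni}=n$.
\item[W.3] $\sup_n\E W_{n1}^6<\infty$.
\item[W.4] $\E(W_{n1}-1)^2=c^2+O(1/n)$ and $\mathrm{Var}\bigl(n^{-1}\sum_i(W_{ni}-1)^2\bigr)=O(1/n)$.
\item[W.5] $\E(W_{n1}-1)^3=\kappa c^3+O(n^{-1/2})$.
\end{enumerate}
These hold with $(c,\kappa)=(1,1)$ for Efron's bootstrap, $(1,2)$ for the Bayesian bootstrap, $(\frac12,1)$ for $n$ times a Dirichlet$(4,\dots,4)$ vector, and $(1,0)$ for half-sampling. Some quantitative condition such as W.4 is needed for a rate, since the conditions of \cite{BC2011} let the variance of the weights approach $c^2$ arbitrarily slowly.

Concerning the model, we assume that there are closed balls $\mathcal V$ and $\mathcal V_0$ in the interior of $\Theta$, centred at $\theta$ and $\theta_0$, and a function $M\ge1$ with $\int M^6\sup_{\alpha\in\mathcal V_0}p_\alpha\,\mathrm{d}x<\infty$, such that the following hold.
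\begin{enumerate}
\item[(A.1)] For each $x$, the functions $f(\vartheta,\alpha,x)$ and $s_\alpha(x)$ are of class $\mathcal C^3$ on $\mathcal V\times\mathcal V_0$, with derivatives of orders $0$ to $3$ bounded by $M(x)$.
\item[(A.2)] On $\mathcal V\times\Theta$ the integral in $h$ converges absolutely, $h$ is continuous in $(\vartheta,\alpha)$, $h(\vartheta,\alpha)\le M$ and $|h(\vartheta,\theta_0)|\le M$. In case (II), also $\log(p_\alpha/p_{\theta_0})\le M$ for $\alpha\in\Theta$.
\item[(A.3)] $J$ is nonsingular.
\item[(A.4)] Let $Y=(Y^{(1)},\dots,Y^{(k)})$ be an orthonormal basis of the subspace of $L_2(P)$ spanned by the centred coordinates of $\psi_0,\psi_1,\psi_2,\psi_{11},\psi_{12},\psi_{22}$. Then $\limsup_{|u|\to\infty}|Pe^{\ii u\cdot Y}|<1$.
\end{enumerate}
Cram\'er's condition (A.4) is automatic if the sample space is a connected open subset of a Euclidean space, $P$ has a positive Lebesgue density, and $Y$ is of class $\mathcal C^1$. Indeed, the partial derivatives of $Y$ then span $\R^k$, so that $Y(X_1)+\dots+Y(X_k)$ has an absolutely continuous component, as in \cite[Lemma 2.2]{BG1978}.

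Differentiation of $P_\alpha\psi(\vartheta,\alpha)=0$ gives
\[
S:=-P\psi_2=P\psi_0s^\top=P\bigl[r^2\phi''(r)ss^\top\bigr],\qquad r=p_\theta/p_{\theta_0}.
\]
Hence $S$ and $V:=P\psi_0\psi_0^\top$ are positive definite. Define
\begin{align*}
\ell&:=S^{-1}\psi_0,\qquad \Sigma:=P\ell\ell^\top=S^{-1}VS^{-1},\\
b(x,x')&:=\tfrac12S^{-1}\bigl\{(\psi_2(x)+S)\ell(x')+(\psi_2(x')+S)\ell(x)+(P\psi_{22})[\ell(x),\ell(x')]\bigr\},\\
\Lambda(x)&:=2\int b(x,x')\ell(x')^\top\mathrm{d}P(x'),\qquad
\Omega:=\ell\ell^\top-\Sigma+\Lambda+\Lambda^\top .
\end{align*}
Let $\Phi_\Sigma=N(0,\Sigma)$. For a symmetric matrix $D$, let $\nu[D]$, $\mu_1$ and $\mu_2$ be the signed measures on $\R^d$ whose Fourier transforms at $t$ are $e^{-t^\top\Sigma t/2}$ times, respectively,
\begin{gather*}
-\tfrac12t^\top Dt,\qquad \tfrac16P(\ii t\cdot\ell)^3,\\
\E\bigl[\ii t\cdot b(X_1,X_1)\bigr]+\E\bigl[(\ii t\cdot b(X_1,X_2))(\ii t\cdot\ell(X_1))(\ii t\cdot\ell(X_2))\bigr].
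\end{gather*}
The weights will enter through
\[
\mu:=(\kappa-1)\mu_1+(c-1)\mu_2 .
\]
Let $H_n$ be the law of $\sqrt n(\widehat\alpha-\theta_0)$, and $H_n^*$ the conditional law of $(\sqrt n/c)(\widehat\alpha^*-\widehat\alpha)$ given the data. Fix any class $\mathcal A$ of convex Borel sets that contains the lower orthants, and put $\|\varrho\|=\sup_{A\in\mathcal A}|\varrho(A)|$. The smallest such class gives the Kolmogorov distance. Remainders in identities between measures refer to this norm, and outer probabilities are used where needed.

\begin{theorem}\label{thm1}
Assume {\rm W.1--W.5} and {\rm (A.1)--(A.4)}. In both cases {\rm (I)} and {\rm (II)},
\begin{align}
H_n&=\Phi_\Sigma+n^{-1/2}(\mu_1+\mu_2)+O(1/n),\label{expH}\\
H_n^*&=\Phi_\Sigma+n^{-1/2}\bigl(\nu[\Gn\Omega]+\kappa\mu_1+c\mu_2\bigr)+O_P(1/n).\label{expHs}
\end{align}
Consequently,
\begin{equation}\label{diff}
\bigl\|H_n^*-H_n-n^{-1/2}(\nu[\Gn\Omega]+\mu)\bigr\|=O_P(1/n).
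\end{equation}
\end{theorem}

\noindent This theorem and the statements below are proved in \S\ref{sec:app}. Let $\widehat\Sigma=\widehat S^{-1}\widehat V\widehat S^{-1}$ be the sandwich estimate, where $\widehat S=-\Pn\partial_\alpha\psi$ and $\widehat V=\Pn\psi\psi^\top$ are evaluated at $(\widetilde\theta,\widehat\alpha)$.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm1}, the following hold.
\begin{enumerate}
\item[(i)] If $\Xi$ is a centred Gaussian matrix with the covariances of $\Omega(X_1)$, then
\[
\sqrt n\,\|H_n^*-H_n\|\overset{d}{\longrightarrow}\|\nu[\Xi]+\mu\| .
\]
The limit is almost surely positive unless $\Omega=0$ a.s.\ and $\mu=0$, in which case $\|H_n^*-H_n\|=O_P(1/n)$.
\item[(ii)] If $\mu=0$, in particular if $c=\kappa=1$, then the image of $H_n^*$ under $\widehat\Sigma^{-1/2}$ and the image of $H_n$ under $\Sigma^{-1/2}$ differ by $O_P(1/n)$.
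\end{enumerate}
\end{corollary}

\begin{remark}
In case (II), the proof of (\ref{expHs}) uses only $\widetilde\theta-\theta_0=O_P(n^{-1/2})$. That expansion therefore holds for any root-$n$ consistent escort.
\end{remark}

\subsection{On the choice of the divergence and of the weights}

\noindent We now restrict attention to case (II). Then $\Sigma=J^{-1}$, and $\widehat\alpha=\widehat\theta$ with probability $1-O(1/n)$, see Lemma \ref{lem1} and \S\ref{sec:lin}. All divergences thus lead to the same estimate, and their bootstraps compete for the same target. Let $H_{n,\alpha}$ be the law of $\sqrt n(\widehat\theta-\alpha)$ under $P_\alpha$, so that $H_{n,\widehat\theta}$ is the parametric bootstrap.

For $F\in L_2(P)$, let $F^\perp$ be the residual of $F$ after projection on the span of $1$ and the coordinates of $s$. Applying this entrywise, put
\[
K_\gamma:=\bigl(\dot s+(\tfrac12-\gamma)ss^\top\bigr)^\perp .
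\]
This is the embedding curvature of the model for the connection of order $2\gamma$ of \cite{Amari1985}. The statistical curvature of \cite{Efron1975} corresponds to $\gamma=\frac12$. Let $\dot\Sigma(\zeta)$ be the derivative of $J(\alpha)^{-1}$ at $\theta_0$ in the direction $\zeta$. Let $\Xi_0\sim N(0,\Sigma)$, and let $\Xi_\gamma^\perp$ be an independent centred Gaussian matrix with the covariances of $2\Sigma K_\gamma(X_1)\Sigma$.

\begin{theorem}\label{thm2}
Assume {\rm W.1--W.5} and {\rm (A.1)--(A.4)}, in case {\rm (II)}.
\begin{enumerate}
\item[(i)] Write $\theta_n=\theta_0+\zeta/\sqrt n$. For all estimators $\widetilde H_n$ and every bounded, continuous, nondecreasing $w\ge0$,
\begin{equation}\label{lam}
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|\zeta|\le R}\E_{\theta_n}w\bigl(\sqrt n\|\widetilde H_n-H_{n,\theta_n}\|\bigr)\ge\E\,w\bigl(\|\nu[\dot\Sigma(\Xi_0)]\|\bigr).
\end{equation}
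The parametric bootstrap gives equality.
\item[(ii)] The weighted bootstrap satisfies
\begin{gather}
H_n^*=H_{n,\widehat\theta}+n^{-1/2}\bigl(\nu[2\Sigma(\Gn K_\gamma)\Sigma]+\mu\bigr)+O_P(1/n),\label{par}\\
\sqrt n\,\|H_n^*-H_n\|\overset{d}{\longrightarrow}\bigl\|\nu[\dot\Sigma(\Xi_0)]+\nu[\Xi_\gamma^\perp]+\mu\bigr\|.\label{three}
\end{gather}
\item[(iii)] The following statements are equivalent.
\begin{enumerate}
\item[(a)] $H_n^*$ is efficient, that is, it gives equality in {\rm(\ref{lam})} for every $w$.
\item[(b)] $\|H_n^*-H_{n,\widehat\theta}\|=o_P(n^{-1/2})$.
\item[(c)] $\|H_n^*-H_{n,\widehat\theta}\|=O_P(1/n)$.
\item[(d)] $K_\gamma=0$ a.s.\ and $(\kappa-1)\mu_1+(c-1)\mu_2=0$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent Part (i) is the parametric form of the bound of \cite{Beran1982}, and serves as the benchmark for (ii) and (iii).

\begin{remark}\label{rem:unique}
At most one index can be efficient. Indeed, if $(ss^\top)^\perp=0$, the span of $1$ and $s$ is a finite-dimensional algebra. Then $s$ takes finitely many values, contrary to (A.4).
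\end{remark}

In location models the right side of (\ref{lam}) is $w(0)$, so the whole leading error is due to the divergence and the weights. The best index is then explicit, and it is never that of the likelihood.

\begin{corollary}\label{cor2}
Under the conditions of Theorem \ref{thm2}, let $p_\alpha(x)=p(x-\alpha)$ be Lebesgue densities on $\R$, let $\mu=0$, and use the Kolmogorov distance. Then
\[
\sqrt n\,\|H_n^*-H_n\|\overset{d}{\longrightarrow}\frac{(PK_\gamma^2)^{1/2}}{J\sqrt{2\pi e}}\,|N(0,1)| .
\]
With $\beta_j=Ps^j/J^{j/2}$, the constant is minimal exactly at
\[
\gamma^*=\frac16+\frac{4+\beta_3^2}{6(\beta_4-1-\beta_3^2)}>\frac16 .
\]
If $K_\gamma=0$, then $\|H_n^*-H_n\|=O_P(1/n)$.
\end{corollary}

\begin{remark}
Theorem \ref{thm2} is a statement at the model. It does not compare the divergences under contamination or misspecification.
\end{remark}

\section{Examples}\label{sec:ex}

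\noindent We take power divergences and the escort (II). When $d=1$ we use the Kolmogorov distance, for which
\begin{equation}\label{nunorm}
\|\nu[D]\|=\frac{|D|}{2\Sigma\sqrt{2\pi e}} .
\end{equation}
In that case, by (\ref{bartlett}) below, the polynomials defining $\mu_1$ and $\mu_2$ are
\begin{equation}\label{dimone}
\tfrac16\Sigma^3(Ps^3)(\ii t)^3\qquad\text{and}\qquad-\tfrac12\Sigma^2P[s(\dot s+s^2)]\,\bigl(\ii t+\Sigma(\ii t)^3\bigr).
\end{equation}
For a symmetric location model both vanish, so that $\mu=0$ for all weights.

\subsection{Example of exponential families}
Consider a minimal exponential family of Lebesgue densities on a connected open set, with a sufficient statistic $\mathsf t$ of class $\mathcal C^1$. Let $\Theta$ lie in the interior of the natural parameter space, up to a smooth reparametrization. The normal, log-normal, exponential, gamma, Weibull and Pareto examples of \cite{BC2011} are of this kind. For $0\le\gamma\le1$, conditions (A.1)--(A.4) hold with $M=Ce^{\varepsilon|\mathsf t|}$, a small $\varepsilon>0$ and small balls $\mathcal V,\mathcal V_0$. They hold for any given $\gamma$ if $\Theta$ is small enough. Since $\dot s^\perp=0$,
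\[
K_\gamma=(\tfrac12-\gamma)(ss^\top)^\perp .
\]
By Remark \ref{rem:unique}, the Hellinger divergence with Efron's weights is efficient, and no other power divergence is efficient for any weights satisfying W.1--W.5.

\subsection{Example of normal density}
In the model $N(\alpha,1)$ the conditions hold for every $\gamma$ and every compact $\Theta$ with $\theta_0$ in its interior. For all weights,
\[
\sqrt n\,\|H_n^*-H_n\|\overset{d}{\longrightarrow}\frac{|\gamma-\frac12|}{\sqrt{\pi e}}\,|N(0,1)| ,
\]
and the error of the Hellinger bootstrap is $O_P(1/n)$.

\subsection{Example of exponential density}
Let $p_\alpha(x)=\alpha e^{-\alpha x}$. By scaling we may take $\theta_0=1$. The polynomials (\ref{dimone}) are $-(\ii t)^3/3$ and $\ii t+(\ii t)^3$. Efficiency therefore holds if and only if
\[
\gamma=\tfrac12,\qquad c=1,\qquad\kappa=1,
\]
which excludes both the Bayesian and the Dirichlet$(4,\dots,4)$ weights. Here $\dot\Sigma(\zeta)=2\zeta$ and $(s^2)^\perp$ has variance $4$. With Efron's weights,
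\[
\sqrt n\,\|H_n^*-H_n\|\overset{d}{\longrightarrow}\Bigl(\frac{1+(1-2\gamma)^2}{2\pi e}\Bigr)^{1/2}|N(0,1)| .
\]
To match the accuracy of the Hellinger bootstrap, the usual bootstrap of the MLE needs asymptotically twice as many observations.

\subsection{Examples of logistic and Student densities}
Let $a=\frac12-\gamma\ne0$, and suppose that the functions $p_\alpha^a$ lie in a linear space of dimension $d+1$, as in the flat families of \cite{Amari1985}. This space is spanned by $p_{\theta_0}^a$ and the coordinates of $p_{\theta_0}^as$. It contains the second derivatives $ap_{\theta_0}^a(\dot s+ass^\top)$, so $K_\gamma=0$. In the next two models the log-likelihood ratios and their derivatives are bounded on compact parameter sets, and (A.1)--(A.4) hold for all $\gamma$.

For the logistic location model, $p_\alpha^{-1/2}(x)=2\cosh((x-\alpha)/2)$. Hence the Kullback--Leibler bootstrap has error $O_P(1/n)$ for all weights, and every other index gives the exact order $n^{-1/2}$.

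For the Student model on $\R^m$ with $q$ degrees of freedom and unknown location and scatter, $p_\alpha^{-2/(q+m)}$ is a polynomial of degree two. With Efron's weights, the efficient index is $\gamma=\frac12+2/(q+m)$.

\section{Appendix}\label{sec:app}

\noindent Below, $n$ is large, and $C$ and $c_0$ denote positive constants that may change from line to line. They may depend on the model, on the constants in W.3--W.5 and on the number $R$ introduced later, but not on $n$. The product $z\cdot z'$ is bilinear on complex vectors.

\subsection{Stochastic expansion of the estimates}
By (A.1), $Y$ and the derivatives of $\psi$ up to order three are bounded by $CM$. Differentiating $P_\alpha\psi(\vartheta,\alpha)=0$, we get $P\psi_1=0$, $P\psi_{11}=0$ and
\begin{equation}\label{bartlett}
\begin{gathered}
(P\psi_{12})[\tau,\delta]=-P[(s\cdot\delta)\psi_1\tau],\\
(P\psi_{22})[\zeta,\delta]+P[(s\cdot\zeta)\psi_2\delta]+P[(s\cdot\delta)\psi_2\zeta]=-P[\psi_0\,\zeta^\top(\dot s+ss^\top)\delta].
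\end{gathered}
\end{equation}
After a null set is removed from the sample space, the centred functions listed in (A.4) are everywhere linear in $Y$. There are thus a matrix $L$ of rank $d$, a symmetric bilinear map $B$ and a bilinear map $\widetilde B$ such that
\begin{gather*}
LY=\ell,\qquad B(Y(x),Y(x'))=b(x,x'),\\
\widetilde B(Y,\tau)=S^{-1}\{\psi_1\tau+(P\psi_{12})[\tau,\ell]\}.
\end{gather*}
If $\theta=\theta_0$, then (\ref{psi}) gives $\psi(\vartheta,\vartheta)=s_\vartheta$. Together with (\ref{bartlett}), it also gives
\begin{equation}\label{diag}
\psi_0=s,\quad\psi_1=\gamma(ss^\top-J),\quad\psi_2=\dot s-\psi_1,\quad\widetilde B(Y,\tau)=\Sigma(\psi_1\tau)^\perp .
\end{equation}

\begin{lemma}\label{lem1}
There are $\rho,\eta>0$ and a finite family $\mathcal F$ of functions bounded by $CM$ with the following properties. Let $Q$ be a probability measure, and put $y=QY$, $\tau=\vartheta-\theta$ and $\delta=\alpha-\theta_0$.
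\begin{enumerate}
\item[(i)] Suppose that $QM\le PM+1$, that $|y|,|\tau|,|\delta|\le\rho$, and that $Q\psi(\vartheta,\alpha)=0$. Then $|\delta|\le C|y|+|\tau|/2$ and
\begin{equation}\label{stoch}
\delta=Ly+B(y,y)+\widetilde B(y,\tau)+O\bigl((|y|+|\tau|)^3\bigr).
\end{equation}
If moreover $\tau=\delta$, then $\tau=Ly+O(|y|^2)$.
\item[(ii)] Call a finitely supported $Q$ \emph{good} if $|QF-PF|\le\eta$ for all $F\in\mathcal F$. If $Q$ is good and $\vartheta$ lies in a fixed neighbourhood of $\theta$, then {\rm(i)} applies to every maximizer $\alpha$ of $Qh(\vartheta,\cdot)$. In case {\rm(II)}, if $\Pn$ is good, then $\widehat\theta$ lies in that neighbourhood and $\widehat\alpha=\widehat\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\varepsilon=|y|+|\tau|+|\delta|$, Taylor's formula gives
\begin{align*}
0={}&Q\psi_0-S\delta+Q(\psi_2+S)\delta+Q\psi_1\tau\\
&+\tfrac12(P\psi_{22})[\delta,\delta]+(P\psi_{12})[\tau,\delta]+O(\varepsilon^3).
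\end{align*}
So $\delta=Ly+O(\varepsilon^2)$, which yields the bound on $|\delta|$ when $\rho$ is small. Substitution in the quadratic terms gives (\ref{stoch}). If $\tau=\delta$, the bound gives $\varepsilon=O(|y|)$.

(ii) We follow Wald's argument. Let $|\alpha-\theta_0|\ge\rho$. By (A.2) and monotone convergence, there are a neighbourhood $\mathcal O$ of $(\theta,\alpha)$ and a constant $C$ such that
\[
F=\max\Bigl(-C,\ \sup_{(\vartheta,\alpha')\in\mathcal O}\{h(\vartheta,\alpha')-h(\vartheta,\theta_0)\}\Bigr)
\]
satisfies $PF<0$. Take a finite subcover, and put the corresponding functions in $\mathcal F$, together with $M$ and the coordinates of $Y$. For small $\eta$ and $\vartheta$ near $\theta$, every maximizer lies within $\rho$ of $\theta_0$, and is therefore a root. In case (II), the same argument applied to $\log(p_\alpha/p_{\theta_0})$, with a smaller radius, localizes $\widehat\theta$. Finally, $Q\partial_\alpha\psi(\vartheta,\alpha)=-S+O(\rho)$ is negative definite for $|\delta|\le\rho$, so the root in this ball is unique. Since $\Pn\psi(\widehat\theta,\widehat\theta)=\Pn s_{\widehat\theta}=0$, we get $\widehat\alpha=\widehat\theta$.
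\end{proof}

\subsection{Expansion of the linear part}\label{sec:lin}
Fix $R>0$. Let $\mathrm y_i=Y(X_i)-\Pn Y$. Let $\mathcal E_n$ be the event on which $\max_i|\mathrm y_i|\le n^{1/6}$, $\Pn M^6\le R$, and $|\Gn F|\le R$ whenever $F$ belongs to $\mathcal F$ or is a monomial of degree at most three in $Y$. Since $PM^6<\infty$, the lower limit of the probability of $\mathcal E_n$ tends to $1$ as $R\to\infty$. For a function $T$ of the data, write $\nm{T}=\E[\mathbf 1_{\mathcal E_n}|T|]$. We shall handle two situations together.
\begin{enumerate}
\item[(S)] The data have law $P_{\theta_n}$, where $\theta_n=\theta_0+\zeta/\sqrt n$, $|\zeta|\le R$, and $\zeta=0$ in case (I). Put
\[
U=\sqrt n(\Pn-P_{\theta_n})Y,\qquad\Gamma F=P[(s\cdot\zeta)F],\qquad(c',\kappa')=(1,1).
\]
\item[(B)] The data have law $P$, and we work conditionally on them, on $\mathcal E_n$. Put
\[
U=(\sqrt n/c)(\Pn^*-\Pn)Y,\qquad\Gamma=\Gn,\qquad(c',\kappa')=(c,\kappa).
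\]
\end{enumerate}
Expanding $p_{\theta_n}$ by means of (A.1), we find in (S) that
\begin{equation}\label{local}
\begin{aligned}
P_{\theta_n}F&=PF+n^{-1/2}\Gamma F+O(1/n)&&\text{if }|F|\le CM^4 .
\end{aligned}
\end{equation}
So, by Chebyshev's inequality, $\Pn$ is good with probability $1-O(1/n)$. In (B), $\Pn$ is good. So is $\Pn^*$, with conditional probability $1-O(1/n)$, because W.1 and W.2 give
\[
\E_W\bigl[(\Pn^*F-\Pn F)^2\bigr]=\frac{\E(W_{n1}-1)^2}{n-1}\,\Pn(F-\Pn F)^2 .
\]
We shall also use the bound
\begin{equation}\label{cramer}
1-|P_{\theta_n}e^{\ii u\cdot Y}|\ge c_0\min(1,|u|^2),\qquad u\in\R^k,
\end{equation}
which covers $P$ by taking $\zeta=0$. For small $u$ it follows from Taylor's formula. Away from the origin it follows from (A.4), since $P_{\theta_n}\to P$ in total variation.

The next lemma is the main step. It uses random transpositions as in \cite{Stein1986}, a coupling as in \cite{Bolthausen1984}, a differential equation as in \cite{Tikhomirov1980}, and a bound by a product of cosines, cf.\ \cite{Roos2022}. Expansions for real permutation statistics, under smoothness conditions on the array, are due to \cite{Schneller1989}. Here smoothness is obtained by averaging over the data, and complex arguments control the tails.

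Let $a_1\le\dots\le a_n$ be real numbers whose power sums $\sigma_r=\sum_ja_j^r$ satisfy
\begin{equation}\label{acond}
\sigma_1=0,\qquad\tfrac12\le\sigma_2\le2,\qquad\max_j|a_j|\le n^{-1/6}.
\end{equation}
Then $\sigma_4\ge1/(4n)$, $\sigma_3^2\le2\sigma_4$ and $|\sigma_3|\le2n^{-1/6}$. Let $\pi$ be a uniform random permutation, independent of the data. For $z=v+\ii t$, with $v,t\in\R^k$, put
\begin{gather*}
w_j=z\cdot\mathrm y_{\pi(j)},\qquad Z=\sum_ja_jw_j,\qquad\Psi(\lambda)=\E_\pi e^{\lambda Z},\\
\omega_r=\frac1n\sum_jw_j^r,\qquad\chi(\lambda)=\frac{\lambda^2}2\sigma_2\omega_2+\frac{\lambda^3}6\sigma_3\omega_3 .
\end{gather*}

\begin{lemma}\label{lem2}
Let $|v|=1$. If $|t|\le n^{1/7}$, then
\[
\nm{\Psi(1)-e^{\chi(1)}}\le C\sigma_4|z|^4e^{-c_0|t|^2}.
\]
If $|t|>n^{1/7}$, then $\nm{\Psi(1)}\le C\exp(-c_0n^{2/7})$.
\end{lemma}

\begin{proof}
On $\mathcal E_n$ we have $|a_j||\mathrm y_i|\le1$ for all $i$ and $j$.

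\emph{Step 1: two identities.} Put $Z_r=\sum_ja_j^rw_j^r$. For a pair $j\ne l$, put $\Delta_r=(a_j^r-a_l^r)(w_j^r-w_l^r)$ and $\Delta=\Delta_1$. Then $Z_r-\sigma_r\omega_r=(2n)^{-1}\sum_{j\ne l}\Delta_r$. Exchanging $\pi(j)$ and $\pi(l)$ turns $Z$ into $Z-\Delta$. If this exchange reverses the sign of a variable $G$, then
\begin{equation}\label{anti}
\E_\pi[Ge^{\lambda Z}]=\tfrac12\E_\pi[G(1-e^{-\lambda\Delta})e^{\lambda Z}].
\end{equation}
In particular,
\begin{equation}\label{swap}
\E_\pi[(Z_r-\sigma_r\omega_r)e^{\lambda Z}]=\frac1{4n}\sum_{j\ne l}\E_\pi[\Delta_r(1-e^{-\lambda\Delta})e^{\lambda Z}].
\end{equation}
Next, for $j'\ne l'$, choose a permutation $\varsigma$ with $\varsigma(j)=j'$ and $\varsigma(l)=l'$ that fixes every index outside $I=\{j,l,j',l'\}$. Let $Z'$ be $Z$ computed from $\pi\circ\varsigma$, which is again uniform. For any function $G$,
\begin{equation}\label{couple}
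\E_\pi[G(w_j,w_l)e^{\lambda Z}]=\frac1{n(n-1)}\sum_{j'\ne l'}\E_\pi[G(w_{j'},w_{l'})e^{\lambda Z'}].
\end{equation}
If $Z'$ is replaced by $Z$, the right side becomes $\E_\pi[G(w_j,w_l)]\,\Psi(\lambda)$. Moreover,
\begin{equation}\label{close}
|\mathrm{Re}(Z'-Z)|\le8|v|,\qquad|Z'-Z|\le2\sum_{i\in I}|a_i|\,\max_{i\in I}|w_i| .
\end{equation}

\emph{Step 2: real arguments.} Let $t=0$, $|v|\le12$ and $0\le\lambda\le1$. Then $\Delta$ is bounded on $\mathcal E_n$, and (\ref{swap})--(\ref{close}) give
\[
\Psi'(\lambda)\le\frac Cn\sum_{j\ne l}\E_\pi[\Delta^2e^{\lambda Z}]\le\frac Cn\sum_{j\ne l}\E_\pi[\Delta^2]\,\Psi(\lambda)\le C\Psi(\lambda).
\]
Hence $\Psi(1)\le C$.

\emph{Step 3: decay in $t$.} Let $|v|\le2$. Suppose that $G$ depends on $\pi$ through its values at four given indices, and that its norm in $L_{3/2}(\pi)$ is at most $1$ on $\mathcal E_n$. We claim that
\begin{equation}\label{damp}
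\nm{\E_\pi[Ge^Z]}\le C\exp\bigl(-c_0\min(|t|^2,n^{1/3})\bigr).
\end{equation}
For $j\le n/2$, pair $j$ with $\bar\jmath=n+1-j$, and put $d_j=a_{\bar\jmath}-a_j$. If $a_*$ is a median of the $a_j$, then $\sum_jd_j^2\ge\sum_{j=1}^n(a_j-a_*)^2\ge\sigma_2\ge\frac12$. Given the unordered pairs $\{\pi(j),\pi(\bar\jmath)\}$, the variable $Z$ is a constant plus a sum of terms $\pm x_j$ with independent symmetric signs, where $x_j=d_j(w_{\bar\jmath}-w_j)/2$ up to sign. We have $|\mathrm{Re}\,x_j|\le4$ and $|\cosh x|^2=\cosh^2(\mathrm{Re}\,x)-\sin^2(\mathrm{Im}\,x)$, so
\[
|\cosh x_j|\le\cosh(\mathrm{Re}\,x_j)\exp\bigl(-c_0\sin^2(\mathrm{Im}\,x_j)\bigr).
\]
Integrate out the signs on which $G$ does not depend, that is, all but at most four. With $\Pi=\exp(-c_0\sum_j\sin^2(\mathrm{Im}\,x_j))$, we obtain on $\mathcal E_n$
\[
|\E_\pi[Ge^Z]|\le C\,\E_\pi[|G|e^{\mathrm{Re}Z}\Pi]\le C(\E_\pi\Pi^6)^{1/6},
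\]
by H\"older's inequality with exponents $\frac32,6,6$ and Step 2. Now $\Pi$ involves only the differences $Y(X_{\pi(\bar\jmath)})-Y(X_{\pi(j)})$, which are independent for fixed $\pi$. Also $\E\sin^2(\mathrm{Im}\,x_j)=\frac12(1-|Pe^{\ii d_jt\cdot Y}|^2)$. By (\ref{cramer}) and $d_j^2\le4n^{-1/3}$,
\[
\E\,\Pi^6\le\exp\Bigl(-c_0\sum_j\min(1,d_j^2|t|^2)\Bigr)\le\exp\bigl(-c_0\min(|t|^2,n^{1/3})\bigr).
\]
Jensen's inequality gives (\ref{damp}). The choice $G=1$ proves the second assertion of the lemma.

\emph{Step 4: the differential equation.} Let $|v|=1$, $|t|\le n^{1/7}$ and $0\le\lambda\le1$. Write $T\approx T'$ if $\nm{T-T'}\le C\sigma_4|z|^4e^{-c_0\lambda^2|t|^2}$. On $\mathcal E_n$ the norm of $|w_j|^4$ in $L_{3/2}(\pi)$ is at most $C|z|^4$. We apply (\ref{damp}) at the point $\lambda z$. It shows that
\begin{equation}\label{quartic}
\frac1n\sum_{j\ne l}\E_\pi[G_{jl}e^{\lambda Z}]\approx0
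\end{equation}
whenever $G_{jl}$ is a function of $(w_j,w_l)$ bounded by $C(a_j^4+a_l^4)(|w_j|^4+|w_l|^4)$.

Since $\mathrm{Re}\,\Delta$ is bounded, $\Delta(1-e^{-\lambda\Delta})=\lambda\Delta^2-\lambda^2\Delta^3/2+O(|\Delta|^4)$. Insert this in (\ref{swap}) with $r=1$. The last term is negligible by (\ref{quartic}). So is the cubic term, after applying (\ref{anti}) to $G=\Delta^3$. As $\sigma_1=\omega_1=0$,
\[
\frac1{4n}\sum_{j\ne l}\Delta^2=\sigma_2\omega_2+\frac{Z_2-\sigma_2\omega_2}2+\frac{Z^2}n .
\]
Cauchy's formula on the circle $|\lambda'-\lambda|=1/|z|$ and (\ref{damp}) at the points $\lambda'z$ give $\nm{\Psi''(\lambda)}\le C|z|^2e^{-c_0\lambda^2|t|^2}$. Thus $\Psi''(\lambda)/n\approx0$, and
\begin{equation}\label{ode}
\Psi'(\lambda)\approx\lambda\sigma_2\omega_2\Psi(\lambda)+\frac\lambda2\E_\pi[(Z_2-\sigma_2\omega_2)e^{\lambda Z}].
\end{equation}
Let $G(x,x')=(x^2-x'^2)(x-x')$. By (\ref{swap}) with $r=2$ and (\ref{quartic}),
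\[
\E_\pi[(Z_2-\sigma_2\omega_2)e^{\lambda Z}]\approx\frac\lambda{4n}\sum_{j\ne l}G(a_j,a_l)\,\E_\pi[G(w_j,w_l)e^{\lambda Z}].
\]
Apply (\ref{couple}) and replace $Z'$ by $Z$. By (\ref{close}), each integrand changes by $e^{\lambda Z}$ times a function of $(w_i)_{i\in I}$ which, with the factor $G(a_j,a_l)$, is bounded by $C\sum_{i\in I}a_i^4\max_{i\in I}|w_i|^4$. The total change is $\approx0$ by (\ref{damp}). Furthermore,
\[
\sum_{j\ne l}G(a_j,a_l)=2n\sigma_3,\qquad\E_\pi G(w_j,w_l)=\frac{2n\,\omega_3}{n-1}.
\]
Hence the expectation in (\ref{ode}) is $\approx\lambda\sigma_3\omega_3\Psi(\lambda)$, and $\Psi'\approx\chi'\Psi$.

On $\mathcal E_n$ we have $\mathrm{Re}\,\omega_2\le2-|t|^2/2$ and $|\sigma_3\omega_3|\le Cn^{-1/6}|z|^3=o(|z|^2)$. Therefore
\begin{equation}\label{rechi}
\mathrm{Re}\{\chi(1)-\chi(\lambda)\}\le C-(1-\lambda^2)|t|^2/10 .
\end{equation}
The first assertion now follows from
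\[
\Psi(1)-e^{\chi(1)}=\int_0^1e^{\chi(1)-\chi(\lambda)}\{\Psi'(\lambda)-\chi'(\lambda)\Psi(\lambda)\}\,\mathrm{d}\lambda .\qedhere
\]
\end{proof}

Let $N$ be a standard normal vector in $\R^k$, independent of everything else, and let $g$ be its density. The function
\[
m_0(z)=e^{z\cdot z/2}\Bigl\{1+n^{-1/2}\Bigl(\frac12\Gamma(z\cdot Y)^2+\frac{\kappa'}6P(z\cdot Y)^3\Bigr)\Bigr\}
\]
is the Laplace transform of $g\,(1+n^{-1/2}\mathsf p)$, where $\mathsf p$ is a polynomial of degree at most three with bounded coefficients.

\begin{lemma}\label{lem3}
Let $\varepsilon_n$ be the total variation distance between the law of $U'=U+n^{-2}N$ and the signed measure with density $g\,(1+n^{-1/2}\mathsf p)$. Then $\varepsilon_n\le C/n$ in {\rm(S)}, and $\nm{\varepsilon_n}\le C/n$ in {\rm(B)}.
\end{lemma}

\begin{proof}
In (S), read $\nm{\cdot}$ as the modulus. We shall find a measure, within $C/n$ of the law of $U$ in total variation, whose Laplace transform $m$ satisfies, for $|v|=1$,
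\begin{equation}\label{goal}
\begin{aligned}
\nm{m(z)-m_0(z)}&\le Cn^{-1}|z|^6e^{-c_0|t|^2}&&\text{if }|t|\le n^{1/7},\\
\nm{m(z)}&\le C\exp(-c_0n^{2/7})&&\text{if }|t|>n^{1/7}.
\end{aligned}
\end{equation}
This is enough. Indeed, convolve that measure with the law of $n^{-2}N$. By Fourier inversion, the resulting density differs from $g\,(1+n^{-1/2}\mathsf p)$ at a point $u$ by at most $e^{-v\cdot u}I_v$, where
\[
I_v=\int\bigl|m(z)e^{z\cdot z/(2n^4)}-m_0(z)\bigr|\,\mathrm{d}t .
\]
By (\ref{goal}), $\nm{I_v}\le C/n$. Letting $v$ range over the $2k$ signed coordinate vectors, we bound the difference by $e^{-\max_j|u_j|}\sum_vI_v$, which we integrate in $u$.

\emph{Situation {\rm(B)}.} Let $a_1\le\dots\le a_n$ be the ordered values of $(W_{ni}-1)/(c\sqrt n)$. Given these values and the data, $U$ has the law of $\sum_ja_j\mathrm y_{\pi(j)}$. Put $\epsilon^2=(\sigma_2-1)^2+\sigma_4$, and let $\mathcal W$ be the event (\ref{acond}). By W.3, W.4 and Markov's inequality, $\E\epsilon^2=O(1/n)$ and $\mathcal W$ has probability $1-O(1/n)$. By W.4, W.5 and the Cauchy--Schwarz inequality,
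\begin{equation}\label{wmom}
\E[\mathbf 1_{\mathcal W}(\sigma_2-1)]=O(1/n),\qquad\E[\mathbf 1_{\mathcal W}\sigma_3]=\kappa n^{-1/2}+O(1/n).
\end{equation}
Take $m(z)=\E_W[\mathbf 1_{\mathcal W}e^{z\cdot U}]$. On $\mathcal E_n\cap\mathcal W$,
\begin{align*}
\chi_0:=\chi(1)-\frac{z\cdot z}2={}&\frac{\sigma_2-1}2\,z\cdot z+\frac{\Gn(z\cdot Y)^2}{2\sqrt n}\\
&+\frac{\sigma_3}6P(z\cdot Y)^3+O(\epsilon^2|z|^3),
\end{align*}
and $|\chi_0|\le C\epsilon|z|^3$. For $|t|\le n^{1/7}$, inequality (\ref{rechi}) at $\lambda=0$ gives
\[
|e^{\chi(1)}-e^{z\cdot z/2}(1+\chi_0)|\le C\epsilon^2|z|^6e^{-|t|^2/10}.
\]
Averaging over the weights, with Lemma \ref{lem2} and (\ref{wmom}), proves (\ref{goal}).

\emph{Situation {\rm(S)}.} Let $\overline Y$ equal $Y-P_{\theta_n}Y$ if this vector has norm at most $\sqrt n$, and $0$ otherwise. Truncation occurs with probability $O(n^{-3})$. We may therefore take $m=m_1^n$, where $m_1(z)=P_{\theta_n}e^{z\cdot\overline Y/\sqrt n}$. By (\ref{local}) and Taylor's formula,
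\[
m_1(z)=1+\frac{z\cdot z}{2n}+n^{-3/2}\Bigl(\frac12\Gamma(z\cdot Y)^2+\frac16P(z\cdot Y)^3\Bigr)+O(|z|^4/n^2).
\]
Taking logarithms gives the first line of (\ref{goal}), since $|z|^3=o(\sqrt n)$ there. For the second line, use $e^{v\cdot\overline Y/\sqrt n}\ge e^{-1}$ and (\ref{cramer}) to get
\[
|m_1(z)|\le m_1(v)-e^{-1}\bigl(1-|m_1(\ii t)|\bigr)\le1+\frac Cn-c_0\min\Bigl(1,\frac{|t|^2}n\Bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
Let $T=\sqrt n(\widehat\alpha-\theta_n)$ in (S), and $T=(\sqrt n/c)(\widehat\alpha^*-\widehat\alpha)$ in (B). Put $\bar u=\Gamma Y$. We first show that, outside an event of probability $O(1/n)$,
\begin{gather}
T=LU+n^{-1/2}\mathsf q(U)+O\bigl((1+|U|)^3/n\bigr),\label{Texp}\\
\mathsf q(u)=2B(\bar u,u)+c'B(u,u)+\widetilde B(u,\mathsf a(Lu)),\notag
\end{gather}
where $\mathsf a$ is an affine map with bounded coefficients, equal to $0$ in case (I).

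In (B), subtract (\ref{stoch}) for $Q=\Pn$ from (\ref{stoch}) for $Q=\Pn^*$. This gives (\ref{Texp}) with the constant map $\mathsf a=\sqrt n(\widetilde\theta-\theta)$, which is bounded on $\mathcal E_n$ by Lemma \ref{lem1}. In (S), case (I), formula (\ref{Texp}) is (\ref{stoch}) itself. In (S), case (II), apply Lemma \ref{lem1} to $Q=\Pn$ with $\vartheta=\alpha=\widehat\theta$, and to $Q=P_{\theta_n}$ with $\vartheta=\alpha=\theta_n$, and subtract. We have $\sqrt nP_{\theta_n}Y=\bar u+O(n^{-1/2})$ by (\ref{local}), and $\widetilde B(\bar u,\cdot)=0$ by (\ref{diag}). This gives (\ref{Texp}) with $\mathsf a(x)=x+L\bar u$. Since $|N|>n$ has negligible probability, (\ref{Texp}) also holds with $U'$ in place of $U$.

We now change variables, in the manner of \cite{BG1978}. Let $L^+$ be a right inverse of $L$, and put $\mathcal T(u)=u+n^{-1/2}L^+\mathsf q(u)$. On the ball $|u|<\log n$, the map $\mathcal T$ is a diffeomorphism, and its image contains the ball of half that radius. By Taylor's formula, it carries the density $g\,(1+n^{-1/2}\mathsf p)$, restricted to the ball, to
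\[
g_n(u)+O\bigl(n^{-1}(1+|u|)^Cg(u)\bigr),\qquad g_n:=g+n^{-1/2}\{\mathsf pg-\mathrm{div}(gL^+\mathsf q)\}.
\]
The masses outside these balls are $O(1/n)$. Hence the law of $U''=\mathcal T(U')$ is within $C(\varepsilon_n+1/n)$ of $g_n$ in total variation. Outside an event of that probability, $|T-LU''|\le C(1+|U''|)^3/n$.

Let $A$ be convex. If exactly one of $T$ and $LU''$ lies in $A$, then $LU''$ is within $|T-LU''|$ of $\partial A$. A fixed nondegenerate normal law gives mass at most $C\varepsilon$ to the $\varepsilon$-neighbourhood of the boundary of any convex set, see \cite[Corollary 3.2]{BR1976}. On the shell $j\le|u|<j+1$ we have $|g_n(u)|\le Ce^{-j^2/8}e^{-|u|^2/8}$. The probability that exactly one of the two vectors lies in $A$ is therefore at most
\[
C(\varepsilon_n+1/n)+C\sum_{j\ge0}e^{-j^2/8}(2+j)^3/n\le C(\varepsilon_n+1/n).
\]

It remains to identify the image of $g_n$ under $L$. Its Fourier transform is
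\[
e^{-t^\top\Sigma t/2}+n^{-1/2}\E\bigl[\{\mathsf p(N)+\ii t\cdot\mathsf q(N)\}e^{\ii t\cdot LN}\bigr],
\]
where the expectation is over $N$. In case (II), by (\ref{diag}), the centred Gaussian map $\widetilde B(N,\cdot)$ is uncorrelated with $LN$, hence independent of it. So the last term of $\mathsf q$ contributes nothing. By the definition of $m_0$, the term $\mathsf p$ contributes $\nu[\Gamma\ell\ell^\top]+\kappa'\mu_1$. For the remaining terms, use the identities
\[
\E[F(N)e^{\ii t\cdot LN}]=e^{-t^\top\Sigma t/2}\,\E F(N+\ii L^\top t),\qquad\ii L^\top t=P[(\ii t\cdot\ell)Y],
\]
the first being valid for polynomials $F$. They show that $2B(\bar u,\cdot)$ contributes $\nu[\Gamma(\Lambda+\Lambda^\top)]$, and that $c'B$ contributes $c'\mu_2$. Since $\Gamma$ annihilates constants, the law of $T$ equals
\begin{equation}\label{master}
\Phi_\Sigma+n^{-1/2}\bigl(\nu[\Gamma\Omega]+\kappa'\mu_1+c'\mu_2\bigr)+O(\varepsilon_n+1/n),
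\end{equation}
uniformly over convex sets. By Lemma \ref{lem3}, situation (S) with $\zeta=0$ gives (\ref{expH}). Situation (B) and Markov's inequality give (\ref{expHs}), since $R$ is arbitrary. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor1}}
The convergence in (i) follows from (\ref{diff}) and the central limit theorem. Under the reflection $x\mapsto-x$, the measure $\nu[D]$ is even and $\mu$ is odd. Hence
\begin{equation}\label{parity}
\nu[D]+\mu=0\quad\Longleftrightarrow\quad D=0\text{ and }\mu=0 .
\end{equation}
As $P\Omega=0$, the matrix $\Xi$ is a.s.\ nonzero unless $\Omega=0$ a.s. This proves (i).

For (ii), put $\delta=\Pn\ell$ and $\tau=\widetilde\theta-\theta$. Up to $O_P(1/n)$,
\begin{align*}
\widehat S-S&=-\Pn(\psi_2+S)-(P\psi_{22})[\delta,\cdot]-(P\psi_{12})[\tau,\cdot],\\
\widehat V-V&=\Pn\psi_0\psi_0^\top-V+P[(\psi_2\delta+\psi_1\tau)\psi_0^\top]+P[\psi_0(\psi_2\delta+\psi_1\tau)^\top].
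\end{align*}
In case (II) the terms in $\tau$ equal $\gamma P[(s\cdot\tau)ss^\top]$ in the first line and twice this in the second, so they cancel in $\widehat\Sigma$. In both cases, then, $\widehat\Sigma=\Sigma+\Pn\Omega+O_P(1/n)$. If $\mu=0$, formula (\ref{expHs}) becomes
\[
H_n^*=\Phi_{\widehat\Sigma}+n^{-1/2}(\mu_1+\mu_2)+O_P(1/n).
\]
The class of all convex sets is invariant under invertible linear maps. The images of $\mu_1+\mu_2$ under $\widehat\Sigma^{-1/2}$ and $\Sigma^{-1/2}$ differ by $O_P(n^{-1/2})$ in total variation. Comparison with (\ref{expH}) ends the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}
We first establish the orthogonal decomposition
\begin{equation}\label{decomp}
\Omega=\dot\Sigma(\ell)+2\Sigma K_\gamma\Sigma .
\end{equation}
Here $S=J$ and $\ell=\Sigma s$, and $\Lambda$ equals $\Sigma(\psi_2+J)\Sigma$ plus a linear function of $s$. By (\ref{diag}),
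\[
\Omega^\perp=\Sigma(ss^\top+2\psi_2)^\perp\Sigma=2\Sigma K_\gamma\Sigma .
\]
Since $P[(s\cdot\zeta)\ell]=\zeta$, the vector $JP[(s\cdot\zeta)\Lambda]J\delta$ is the left side of the second identity in (\ref{bartlett}). Thus $JP[(s\cdot\zeta)\Lambda]J=-P[s(\dot s\zeta)^\top+(s\cdot\zeta)ss^\top]$, and
\[
P[(s\cdot\zeta)\Omega]=-\Sigma\,P\bigl[s(\dot s\zeta)^\top+(\dot s\zeta)s^\top+(s\cdot\zeta)ss^\top\bigr]\,\Sigma=\dot\Sigma(\zeta),
\]
because the middle factor is the derivative of $J(\alpha)$ in the direction $\zeta$. This proves (\ref{decomp}). Moreover, (\ref{master}) in situation (S) now reads
\begin{equation}\label{locH}
H_{n,\theta_n}=H_n+n^{-1/2}\nu[\dot\Sigma(\zeta)]+O(1/n),\qquad\text{uniformly in }|\zeta|\le R .
\end{equation}

(i) By (A.1), the model is differentiable in quadratic mean at $\theta_0$. We use H\'ajek's theorem, see \cite[Theorem 8.11]{vdV1998}. It states that the local asymptotic minimax risk for estimating a linear function $D\zeta$ of the local parameter, under a bowl-shaped loss, is at least the expected loss of $D\Xi_0$. Take $A_1,\dots,A_r\in\mathcal A$. Apply the theorem to the linear function $(\nu[\dot\Sigma(\zeta)](A_j))_{j\le r}$, the estimators $(\sqrt n(\widetilde H_n-H_n)(A_j))_{j\le r}$, and the loss $w(\max_j|x_j|)$. By (\ref{locH}) and the uniform continuity of $w$, the left side of (\ref{lam}) is at least $\E\,w(\max_j|\nu[\dot\Sigma(\Xi_0)](A_j)|)$. On the finite-dimensional range of $\nu$, the norm is a supremum over countably many sets. Monotone convergence gives (\ref{lam}).

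By (\ref{locH}) and (\ref{expH}), under $P_{\theta_n}$ and uniformly in $|\zeta|\le R$, the vector $\sqrt n(\widehat\theta-\theta_n)$ converges in law to $\Xi_0$, and
\[
\sqrt n(H_{n,\widehat\theta}-H_{n,\theta_n})=\nu[\dot\Sigma(\sqrt n(\widehat\theta-\theta_n))]+o_P(1).
\]
So the parametric bootstrap gives equality.

(ii) Substitute $\zeta=\sqrt n(\widehat\theta-\theta_0)=\Gn\ell+O_P(n^{-1/2})$ in (\ref{locH}). Comparison with (\ref{diff}) and (\ref{decomp}) gives (\ref{par}). The two terms of (\ref{decomp}) are uncorrelated, so Corollary \ref{cor1} gives (\ref{three}).

(iii) By (\ref{par}), (d) implies (c), which implies (b). By contiguity and the last part of (i), (b) implies (a). Suppose that (a) holds. Put $\varrho_0=\nu[\dot\Sigma(\Xi_0)]$ and $\varrho_1=\nu[\Xi_\gamma^\perp]+\mu$. Take $\zeta=0$ and $w(x)=\min(x,j)$, and let $j\to\infty$. By (\ref{three}), we get $\E\|\varrho_0+\varrho_1\|\le\E\|\varrho_0\|$. On the other hand, $\varrho_0$ is symmetric and independent of $\varrho_1$, so
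\[
\E\|\varrho_0+\varrho_1\|=\tfrac12\E\bigl(\|\varrho_0+\varrho_1\|+\|\varrho_0-\varrho_1\|\bigr)\ge\E\max(\|\varrho_0\|,\|\varrho_1\|).
\]
Hence $\|\varrho_1\|\le\|\varrho_0\|$ a.s. Since $\|\varrho_0\|$ is arbitrarily small with positive probability, independence forces $\varrho_1=0$ a.s. By (\ref{parity}), this is (d). \hfill$\Box$

\subsection{Proof of Corollary \ref{cor2}}
The information is constant, so $\dot\Sigma=0$. The limit law follows from (\ref{three}) and (\ref{nunorm}), and the last assertion from (\ref{decomp}) and Corollary \ref{cor1}. To find $\gamma^*$, rescale so that $J=1$. For $j=1,2,3$, the function $s^jp_{\theta_0}$ and its derivative $-(js^{j-1}\dot s+s^{j+1})p_{\theta_0}$ are integrable. Hence $P(\dot ss^{j-1})=-\beta_{j+1}/j$. It follows that
\[
P[\dot s^\perp(s^2)^\perp]=1+\frac{\beta_3^2}2-\frac{\beta_4}3,\qquad P[((s^2)^\perp)^2]=\beta_4-1-\beta_3^2 .
\]
The second quantity is positive by Remark \ref{rem:unique}. The quadratic function $\gamma\mapsto PK_\gamma^2$ is minimal when $\gamma-\frac12$ is the ratio of the first quantity to the second, which gives $\gamma^*$. \hfill$\Box$

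\end{document}
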